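\documentclass[11pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\HH}{{\mathsf H}}
\newcommand{\TT}{{\mathsf T}}
\newcommand{\T}{{\mathcal T}}
\newcommand{\W}{{\mathcal W}}
\newcommand{\pp}{{\mathbf p}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{Lower and upper bounds for the port-Hamiltonian\\ backward error of computed eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mehrmann and Van Dooren showed that a small even perturbation, of norm $\epsilon$, of the passivity pencil of a port-Hamiltonian descriptor system can be moved into the system matrices at a cost proportional to $\epsilon$. We show that no uniform bound of this kind holds if the new system must have a positive semidefinite dissipation matrix. We construct one-port systems of order $n$ with $E=I$, $D=1$, norm at most $3n$ and stability radius $\rho>1/(2n^2)$, and perturbations that preserve strict passivity, such that every port-Hamiltonian system with the perturbed eigenvalues is at distance at least $\epsilon^{1/(2n)}/6$. If $\rho$ may tend to zero, a lower bound of order $\epsilon^{1/(4n-8)}$ holds for $n\ge3$. If $D$ may tend to zero, the distance can remain at least $1/2$ for $n\ge2$. Conversely, consider complex port-Hamiltonian systems of fixed dimensions for which the data, $E^{-1}$ and $(D+D^\HH)^{-1}$ are bounded. We prove that every symmetric displacement of the eigenvalue pairs by $d\le1$ is realized by a port-Hamiltonian system at distance $O(\sqrt d)$, and at distance $O(d/\sqrt\rho)$ when $d$ is small compared with $\rho^{3/2}$. Both orders are optimal, and the exponent $1/(2n)$ is exact in this class when $\rho$ is bounded below.
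\end{abstract}

\section{Introduction}\label{sec:intro}

We consider backward errors for the eigenvalue problem that decides the passivity of a \emph{descriptor system}
\begin{equation}\label{sys}
E\dot x=Ax+Bu,\qquad y=Cx+Du,
\end{equation}
with $E,A\in\mathbb C^{n\times n}$, $B,C^\HH\in\mathbb C^{n\times m}$ and $D\in\mathbb C^{m\times m}$. We denote the system by $\Sigma=(E,A,B,C,D)$ and its transfer function by $\T(s)=D+C(sE-A)^{-1}B$. If $\Sigma$ is a port-Hamiltonian model, one would like computed eigenvalues to be exact for a nearby port-Hamiltonian model. Mehrmann and Van Dooren \cite[Section 1.3]{MV21} asked for the nearest such model. Our aim is to determine how far away it can be.

We use $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm of a matrix or a list of matrices, and $\imath$ for the imaginary unit. We write $[X,Y]=XY-YX$. Inequalities between Hermitian matrices refer to the semidefinite order, and eigenvalues are counted with algebraic multiplicity.

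\subsection{Port-Hamiltonian systems and their even pencils}

Split the coefficients of \eqref{sys} as
\[
A=J-R,\qquad B=G-P,\qquad C^\HH=G+P,\qquad S=\tfrac12(D+D^\HH),
\]
where $J=-J^\HH$ and $R=R^\HH$.

\begin{definition}
The system $\Sigma$ is \emph{port-Hamiltonian (pH)} if $E=E^\HH\ge0$ and its \emph{dissipation matrix} satisfies
\[
\W:=\begin{bmatrix}R&P\\P^\HH&S\end{bmatrix}\ge0 .
\]
It is \emph{strictly passive} if $E$ is invertible, the eigenvalues of $sE-A$ have negative real parts, and $\T(\imath\omega)+\T(\imath\omega)^\HH>0$ for all $\omega\in\mathbb R\cup\{\infty\}$.
\end{definition}

Passivity is tested with the even pencil
\begin{equation}\label{pencil}
\mathcal S_\Sigma(s)=s\begin{bmatrix}0&E&0\\-E^\HH&0&0\\0&0&0\end{bmatrix}
-\begin{bmatrix}0&A&B\\A^\HH&0&C^\HH\\B^\HH&C&D+D^\HH\end{bmatrix}.
\end{equation}
We call its finite eigenvalues the \emph{eigenvalues of $\Sigma$}. The pencil is regular with $2n$ finite eigenvalues exactly when $E$ and $S$ are invertible. A Schur complement gives
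\begin{equation}\label{det}
\det\mathcal S_\Sigma(\imath\omega)=\pm|\det(\imath\omega E-A)|^2\det\bigl(\T(\imath\omega)+\T(\imath\omega)^\HH\bigr).
\end{equation}
As in \cite{MV21}, the \emph{stability radius} is
\[
\rho=\rho(E,A)=\inf_{\omega\in\mathbb R}\sigma_{\min}(\imath\omega E-A)/\sqrt{1+\omega^2}.
\]

\subsection{The port-Hamiltonian backward error}

We use the even perturbations of \cite[(11)]{MV21}, and we require that they create no imaginary eigenvalues.

\begin{definition}
A perturbation $\Delta(s)=s\Delta_{\mathcal E}-\Delta_{\mathcal A}$ is \emph{admissible} if $\Delta_{\mathcal A}$ is Hermitian, $\Delta_{\mathcal E}$ is skew-Hermitian with its last $m$ rows zero, and $\mathcal S_\Sigma+\Delta$ is regular with $2n$ finite eigenvalues, none on the imaginary axis. Its size is $\epsilon=\|(\Delta_{\mathcal E},\Delta_{\mathcal A})\|_F$. The \emph{pH backward error} $\eta=\eta(\Sigma,\Delta)$ is the infimum of $\|\Sigma'-\Sigma\|_F$ over all complex pH systems $\Sigma'$ of the same dimensions whose pencil is regular and has the same finite eigenvalues as $\mathcal S_\Sigma+\Delta$.
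\end{definition}

All five matrices may change, and neither the transfer function nor the eigenvectors need to be preserved. A lower bound for $\eta$ therefore applies to every method of restoring the structure.

In \cite[Theorem 2.1 and Section 2.3]{MV21} the system is minimal with $E>0$ and $\W>0$. A congruence near the identity restores the block pattern of \eqref{pencil} and the definiteness of $E$. The cost is a multiple of $\epsilon$, with a growth factor estimated by $1/\rho$, and the congruence preserves passivity. The condition $\W\ge0$ is among the requirements listed in \cite[Section 1.2]{MV21}, but the construction does not enforce it. This leaves three questions.
\begin{enumerate}
\item Is $\eta$ at most a multiple of $\epsilon$ when the system is well scaled and $\rho$ is not small?
\item If not, which power of $\epsilon$ bounds $\eta$, and how does $\rho$ enter?
\item Which quantities must be controlled for $\eta$ to tend to zero with $\epsilon$?
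\end{enumerate}
The first answer is no. For fixed dimensions, with $\|\Sigma\|_F$, $\|E^{-1}\|$, $\|S^{-1}\|$ and $1/\rho$ bounded, we have $\eta=O(\epsilon^{1/(2n)})$, and one-port systems attain this order. Without the bound on $1/\rho$ we still have $\eta=O(\epsilon^{1/(4n)})$, and for $n\ge3$ this exponent cannot be raised above $1/(4n-8)$. Neither the bound on $S^{-1}$ nor that on $E^{-1}$ can be omitted. Our examples are consistent with \cite[Theorem 2.1]{MV21}. The loss occurs in the further step from a passive system to a pH system.

Backward errors of a single eigenvalue or eigenpair of \eqref{pencil}, with $P=0$, are studied in \cite{MMS18}, and with the constraint $R\ge0$ in \cite{BS22}. Here all eigenvalues are prescribed at once. Realizations in which $\W$ is as far as possible from losing definiteness are constructed in \cite{MV20} and, for descriptor systems, in \cite{BPV26}. Our lower bounds concern perturbations that exceed the margin of definiteness of the given realization while the system stays passive. The associated Riccati inequalities near imaginary eigenvalues are analyzed in \cite{MX23}. Square root estimates for outer spectral factors, similar in spirit to our $O(\sqrt d)$ bound, appear in \cite{ESS18}.

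Section~\ref{sec:lower} contains the examples and Section~\ref{sec:upper} the upper bounds. Section~\ref{sec:num} evaluates the first example at the level of double precision, and Section~\ref{sec:concl} lists what remains open.

\section{Constructing perturbations with large backward errors}\label{sec:lower}

We first derive constraints that the eigenvalues impose on the coefficients of a pH system. We then construct systems that violate the constraints of a perturbed spectrum by a large amount.

\subsection{Constraints imposed by the eigenvalues}\label{sec:normal}

Let $\Sigma$ be pH with $E>0$ and $S>0$. A congruence of \eqref{pencil} with $\diag(E^{-1/2},E^{-1/2},S^{-1/2})$ \emph{normalizes} the system to $E=I$ and $S=I$. The normalized coefficients are locally Lipschitz functions of $\Sigma$. For a normalized system put
\[
Q=R-PP^\HH\ge0,\qquad K=J-GP^\HH,\qquad L=[\,Q^{1/2},\ P,\ G\,],\qquad \Gamma=LL^\HH .
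\]
Write the three block variables of \eqref{pencil} as $(b-a,\,a+b,\,u)$. The last block row gives $u=-P^\HH a-G^\HH b$. Eliminating $u$ shows that the eigenvalues of $\Sigma$ are those of the Hamiltonian matrix
\begin{equation}\label{ham}
H=\begin{bmatrix}K&-\Gamma\\-Q&-K^\HH\end{bmatrix}.
\end{equation}
Along solutions of $\dot a=Ka-\Gamma b$, $\dot b=-Qa-K^\HH b$ we have
\begin{align}
\tfrac{d}{dt}\,a^\HH b&=-a^\HH Qa-b^\HH\Gamma b,\label{flow1}\\
\tfrac{d}{dt}\bigl(a^\HH b\mp\|b\|^2\bigr)&=-(a\mp b)^\HH Q(a\mp b)-\|(G\pm P)^\HH b\|^2\le0.\label{flow2}
\end{align}
The next lemma specializes the classical theory of extremal Riccati solutions \cite{Wil71}.

\begin{lemma}\label{lem:ric}
Suppose that $H$ has no imaginary eigenvalues. Let $\mu_1,\dots,\mu_n$ be those in the left half plane, and let $\nu=\sum_j|\Re\mu_j|$. Then the stable invariant subspace of $H$ is the graph $b=Ya$ of a Hermitian matrix with $0\le Y\le I$ and
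\begin{equation}\label{ric}
K^\HH Y+YK-Y\Gamma Y+Q=0,
\end{equation}
and $\Lambda=K-\Gamma Y$ has the eigenvalues $\mu_j$. The solution $N$ of $\Lambda N+N\Lambda^\HH+\Gamma=0$ satisfies $N\ge\frac12I$ and $YNY\le I$. Moreover,
\begin{equation}\label{traces}
|\Re\tr P^\HH G|\le\nu,\qquad \tr Q\le4\nu .
\end{equation}
\end{lemma}

\begin{proof}
Integrate \eqref{flow2} up to $t=\infty$. On the stable subspace, $a^\HH b$ is then real and at least $\|b\|^2$. This $n$-dimensional subspace is therefore the graph of a Hermitian $Y$ with $Y^2\le Y$. Integrating from $-\infty$ shows in the same way that the unstable subspace is the graph of a Hermitian $Y_-$ with $-I\le Y_-\le0$. By invariance, both matrices solve \eqref{ric}.

The subspaces are complementary, so $X=Y-Y_-$ is invertible. Subtracting the two Riccati equations gives $\Lambda^\HH X+X\Lambda+X\Gamma X=0$, so $N=X^{-1}$. The inequalities $0\le Y\le X\le2I$ give $N\ge\frac12I$ and $YNY\le Y\le I$.

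Put $\tau=\Re\tr P^\HH G=-\Re\tr K$. The traces of $K-\Gamma Y$ and $K-\Gamma Y_-$ give
\[
\nu=\tau+\tr\Gamma Y=-\tau-\tr\Gamma Y_- .
\]
Hence $|\tau|\le\nu$ and $\tr\Gamma Y\le2\nu$. Finally, $-(K+K^\HH)\le\Gamma$ and $Y^2\le Y$, so the trace of \eqref{ric} gives $\tr Q\le2\tr\Gamma Y$.
\end{proof}

\begin{lemma}\label{lem:rank}
If $H$ has $2k$ imaginary eigenvalues, then $\rank\left[\begin{smallmatrix}Q\\QK\end{smallmatrix}\right]\le n-k$.
\end{lemma}

\begin{proof}
Let $\mathcal U$ be the largest $K$-invariant subspace of $\ker Q$, and partition all matrices according to $\mathcal U\oplus\mathcal U^\perp$. After a permutation, $H$ is block triangular with diagonal blocks $K_{11}$, $-K_{11}^\HH$ and
\[
H_2=\begin{bmatrix}K_{22}&-\Gamma_{22}\\-Q_{22}&-K_{22}^\HH\end{bmatrix}.
\]
Let $(a,b)$ lie in the kernel of $H_2-\imath\omega I$. The identity \eqref{flow1} for $H_2$ gives $Q_{22}a=0$ and $\Gamma_{22}b=0$. The second equation implies $Q_{22}b=0$ and $P_2^\HH b=G_2^\HH b=0$. Hence $K_{22}a=\imath\omega a$ and $K_{22}b=-K_{22}^\HH b=\imath\omega b$. By maximality of $\mathcal U$, $a=b=0$. Thus $H_2$ has no imaginary eigenvalues, and $\dim\mathcal U\ge k$. Both $Q$ and $QK$ vanish on $\mathcal U$.
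\end{proof}

In particular, $H$ has no imaginary eigenvalues if $Q>0$. By continuity, the eigenvalues of any pH system with $E,S>0$ can be listed as pairs $\mu_j,-\bar\mu_j$ with $\Re\mu_j\le0$.

\subsection{A well scaled example}

We obtain our systems from spectral factors. To bound their norms we use the following fact. If $X$ has Hermitian part $X_h\ge0$ and eigenvalues $\lambda_j$, then
\begin{equation}\label{frob}
\|X\|_F^2=2\|X_h\|_F^2-\Re\tr X^2\le2\Bigl(\sum_j\Re\lambda_j\Bigr)^2+\sum_j|\lambda_j|^2 .
\end{equation}

\begin{lemma}\label{lem:real}
Let $W(s)$ be a real rational column vector of McMillan degree $n$ with poles $\lambda_j$ in the open left half plane. Suppose that $\|W(\imath\omega)\|\le1$ for real $\omega$ and that $w_0=W(\infty)$ is a unit vector. Put $\sigma=-\sum_j\lambda_j$. Then there is a real minimal realization $W(s)=w_0+M(sI-A)^{-1}B$ with $A+A^\TT=-2M^\TT M$. The system
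\[
\Sigma_W=(I,\,A,\,B,\,B^\TT+2w_0^\TT M,\,1)
\]
is pH, with $\W=[M,\,w_0]^\TT[M,\,w_0]$ and $\Re\T(\imath\omega)=\|W(\imath\omega)\|^2$. It satisfies
\[
\|G\|^2\le\|P\|^2\le\|M\|_F^2=\sigma,\qquad
\|\Sigma_W\|_F^2\le n+1+4\sigma+2\sigma^2+\sum_j|\lambda_j|^2 .
\]
\end{lemma}

\begin{proof}
Choose a minimal realization with observability Gramian $\frac12I$. The formula for $\W$ follows from the definitions. With $z=\left[\begin{smallmatrix}(\imath\omega I-A)^{-1}B\\1\end{smallmatrix}\right]$ we have $\Re\T(\imath\omega)=z^\HH\W z=\|W(\imath\omega)\|^2$. Furthermore $P=M^\TT w_0$, $\|M\|_F^2=-\tr A$, and
\[
\|G\|^2-\|P\|^2=CB=\frac1\pi\int_{\mathbb R}(\Re\T(\imath\omega)-1)\,d\omega\le0 .
\]
For the last bound use $\|B\|^2+\|C\|^2=2\|G\|^2+2\|P\|^2$ and apply \eqref{frob} to $-A$.
\end{proof}

Let $p$ be the Butterworth polynomial of degree $n$. It is real and monic, its zeros are $\lambda_j=\imath e^{\imath\pi(2j-1)/(2n)}$ for $j=1,\dots,n$, and $|p(\imath\omega)|^2=1+\omega^{2n}$. Put $p_r(s)=r^np(s/r)$.

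\begin{theorem}\label{thm:butter}
Let $n\ge1$, $0<\hat r<r\le\frac12$ and $0<t\le1$. Let $(I,A,B,C,1)$ be the system of Lemma~\ref{lem:real} for $W=p_r/p$, and put $\Sigma=(I,tA,\sqrt t\,B,\sqrt t\,C,1)$. Then $\Sigma$ is a real, minimal, strictly passive pH system with
\[
\|\Sigma\|_F\le3n,\qquad \rho>\frac{t}{2n^2}.
\]
Replace $D=1$ by $1-\delta$, where $\delta=(r^{2n}-\hat r^{2n})/(1-\hat r^{2n})$. This is an admissible perturbation of size $\epsilon=2\delta<2r^{2n}$. It preserves strict passivity, moves each eigenvalue by $d=t(r-\hat r)$, and has
\begin{equation}\label{lower1}
\eta>\tfrac13\sqrt t\,(r-\hat r).
\end{equation}
In particular, $t=1$ and $\hat r=r/4$ give $\eta>r/4>\epsilon^{1/(2n)}/6$, and every $\epsilon\in(0,4^{-n}]$ occurs in this way.
\end{theorem}

\begin{proof}
Here $\sigma=1/\sin\frac{\pi}{2n}\in[1,n]$, so Lemma~\ref{lem:real} gives $\|\Sigma\|_F^2\le2n^2+6n+1\le9n^2$. For real $\omega$,
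\[
|\imath\omega-\lambda_j|^2\ge(1+\omega^2)\bigl(1-\cos\tfrac{\pi}{2n}\bigr)\ge(1+\omega^2)/n^2 .
\]
The matrix $(\imath\omega I-A)^{-1}$ has positive semidefinite Hermitian part. By \eqref{frob}, its norm is at most $\sqrt3\,n^2/\sqrt{1+\omega^2}$. Since $\rho(I,tA)\ge t\rho(I,A)$, the bound on $\rho$ follows.

The original and perturbed transfer functions satisfy
\[
\Re\T(\imath t\omega)=\frac{\omega^{2n}+r^{2n}}{\omega^{2n}+1},\qquad
\Re\T(\imath t\omega)-\delta=(1-\delta)\frac{\omega^{2n}+\hat r^{2n}}{\omega^{2n}+1}.
\]
Both systems are thus strictly passive. They are minimal because these fractions have $2n$ poles. By \eqref{det}, the stable eigenvalues move from $tr\lambda_j$ to $t\hat r\lambda_j$.

The expansion of $p_r/p$ at infinity gives $MB=r\sigma-\sigma$. The coefficients $P=\sqrt t\,M^\TT$ and $G=\sqrt t\,(B+M^\TT)$ of $\Sigma$ therefore satisfy
\[
P^\TT G=tr\sigma,\qquad \|P\|,\|G\|\le\sqrt{t\sigma}.
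\]
Now let $\Sigma'$ be any pH system with the perturbed eigenvalues. Applying \eqref{traces} to its normalization gives
\begin{equation}\label{constraint}
\Re\bigl(P'^\HH E'^{-1}G'\bigr)\le t\hat r\sigma S' .
\end{equation}
Put $e_1=\|E'-I\|$, $e_2=\|P'-P\|/\sqrt t$, $e_3=\|G'-G\|/\sqrt t$, $e_4=|S'-1|$, and let $e$ be their sum. The Cauchy--Schwarz inequality gives $e\le\sqrt{3/t}\,\|\Sigma'-\Sigma\|_F$. If $e<1$, then, since $\sigma\ge1$,
\[
|P'^\HH E'^{-1}G'-P^\TT G|\le t\sigma\Bigl(\frac{(1+e_2)(1+e_3)}{1-e_1}-1\Bigr).
\]
Together with \eqref{constraint} this gives
\[
r-\hat r\le\frac{(1+e_2)(1+e_3)}{1-e_1}-1+e_4\le\frac1{1-e}-1 .
\]
Hence $e\ge\frac23(r-\hat r)$, which also holds if $e\ge1$. Since $2/(3\sqrt3)>1/3$, we obtain \eqref{lower1}. For the last assertion note that $r>(\epsilon/2)^{1/(2n)}$, that $\epsilon$ is continuous in $r$, and that $\epsilon\ge4^{-n}$ at $r=\frac12$.
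\end{proof}

\begin{remark}\label{rem:open}
Let $\Sigma$ have $E=I$ and $S=I$. The pH systems within a distance $c<1$ of $\Sigma$ form a compact set on which the eigenvalues are continuous. If none of them has a given spectrum, then none has a spectrum sufficiently close to it. Thus a strict bound $\eta>c$ with $c<1$ survives small changes of $\Sigma$ and $\Delta$. Minimal systems with $\W>0$ are dense among pH systems. The examples of Theorems~\ref{thm:butter} and~\ref{thm:slow} can therefore be made to satisfy the standing assumptions of \cite{MV21}.
\end{remark}

\subsection{A small stability radius}

Reducing $t$ in Theorem~\ref{thm:butter} does not improve the lower bound in terms of $\epsilon$. A single slow pole does: it almost halves the exponent for large $n$.

\begin{theorem}\label{thm:slow}
For every $n\ge3$ there is $c>0$ with the following property. For arbitrarily small $\epsilon$ there are a real, strictly passive one-port pH system of order $n$, with $E=I$, $D=1$ and $\|\Sigma\|_F\le3n$, and an admissible perturbation of $D$ of size $\epsilon$ that preserves strict passivity, such that
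\[
\eta>c\,\epsilon^{1/(4n-8)} .
\]
\end{theorem}

\begin{proof}
For small $r>0$ let $\delta=r^{2n-4}$, and apply Lemma~\ref{lem:real} to
\[
W(s)=\Bigl[\,\sqrt{1-\delta}\,\frac{s^{n-1}}{(s+r)(s+1)^{n-2}},\quad \sqrt\delta\,\frac{(s-r)(s-2)}{(s+r)(s+2)}\,\Bigr]^\TT .
\]
This vector has degree $n$ and $\delta\le\|W(\imath\omega)\|^2\le1$. Since $\sigma=n+r$, the norm bound holds. With $w_\perp=[-\sqrt\delta,\ \sqrt{1-\delta}\,]^\TT$ we have $Q=qq^\TT$, where $q=M^\TT w_\perp$.

Let $x_1,x_2$ be unit eigenvectors of $A$ for $-r$ and $-2$. From $A+A^\TT=-2M^\TT M$ we get $\|Mx_1\|^2=r$ and $\|Mx_2\|^2=2$. Each $Mx_j$ is parallel to the residue of $W$ at the corresponding pole. At $-r$ the residue is $r^{n-1}([\pm1,\ 2]^\TT+o(1))$, and at $-2$ it is a nonzero multiple of $[0,\ 1]^\TT$. As $r\to0$, therefore,
\[
|q^\TT x_1|^2/r\to\tfrac45,\qquad |q^\TT x_2|^2\to2,\qquad |P^\TT x_1|\le\sqrt r .
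\]
Also $q^\TT B=\lim_{s\to\infty}s\,w_\perp^\TT W(s)=O(\sqrt\delta)$. Using $K=A-BP^\TT+Q$, we find
\[
\det\Bigl(\begin{bmatrix}q^\TT\\q^\TT K\end{bmatrix}[\,x_1,\ x_2\,]\Bigr)
=-(2-r)(q^\TT x_1)(q^\TT x_2)+O(\sqrt{\delta r}).
\]
The modulus of this determinant is at least $\sqrt r$ for small $r$. All the matrices are bounded and $\|q\|\ge1$. Hence the second singular value of $\left[\begin{smallmatrix}Q\\QK\end{smallmatrix}\right]$ is at least $c_1\sqrt r$, where $c_1>0$ depends only on $n$.

If $D$ is replaced by $1-\delta$, then \eqref{det} becomes a nonzero multiple of $\omega^{2n-2}(\omega^2+4)$. By Lemma~\ref{lem:rank}, the second singular value above vanishes for every pH system with these eigenvalues. It is a Lipschitz function on the pH systems within distance $\frac12$ of $\Sigma$, uniformly in $r$. All pH systems with these eigenvalues are thus at distance greater than $c_2\sqrt r$ from $\Sigma$.

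Finally, replace $D$ by $1-\delta'$ with $\delta'<\delta$. This preserves strict passivity. If $\delta'$ is close enough to $\delta$, Remark~\ref{rem:open} gives $\eta\ge c_2\sqrt r$, while $\epsilon<2r^{2n-4}$.
\end{proof}

\subsection{A small feedthrough or energy matrix}

Without a bound on $S^{-1}$, the backward error need not tend to zero, even when $\rho$ stays large. In the following example $B$, $C$ and $D$ are all small.

\begin{theorem}\label{thm:feed}
For every $n\ge2$ and arbitrarily small $\epsilon$, there are a real minimal one-port pH system with $E=I$, $\W>0$, $\rho\ge\frac34$ and $\|\Sigma\|_F\le2\sqrt n$, and an admissible perturbation of $D$ of size $\epsilon$ that preserves strict passivity, such that $\eta\ge\frac12$.
\end{theorem}

\begin{proof}
Let $r=1/(32n)$, and let $\T_0$ be the transfer function of $\Sigma_W$ for $W=p_r(s)/(s+1)^n$. Then $\Re\T_0(\imath\omega)=(\omega^{2n}+r^{2n})/(1+\omega^2)^n$, so $\T_0$ has a pole of order $n$ at $-1$. It has a real minimal realization $(I,A,B_0,C_0,1)$ in which $4(A+I)$ is a nilpotent Jordan block. Then $R\ge\frac34I$ and $\rho\ge\frac34$.

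For small $t>0$, the system $\Sigma=(I,A,tB_0,tC_0,t)$ has $\W>0$ and satisfies the norm bound. Replace $D=t$ by $t^2$, so that $\epsilon<2t$. The new transfer function is $t^2\T_0$. Its eigenvalues have modulus $r$, so $\nu\le\frac1{32}$.

Suppose that a pH system $\Sigma'$ with these eigenvalues satisfies $\|\Sigma'-\Sigma\|_F<\frac12$. Then $\|E'\|<\frac32$, and \eqref{traces} gives $\|R'-P'S'^{-1}P'^\HH\|\le4\nu\|E'\|<\frac14$. The subtracted matrix has rank at most one and $n\ge2$, so $\lambda_{\min}(R')<\frac14$. This contradicts $\|R'-R\|<\frac12$.
\end{proof}

\begin{remark}\label{rem:E}
A bound on $E^{-1}$ is also needed. In $\Sigma=(t,-1,0,0,1)$ replace $E=t$ by $t(1+\imath)$. The new eigenvalues have $|\Re\mu|=|\Im\mu|$. For $n=1$, the eigenvalues of \eqref{ham} are $\imath\Im K\pm\sqrt{(\Re K)^2+\Gamma Q}$. For a pH system $\Sigma'$, their products with $E'$ tend to $\pm1$ as $\Sigma'-\Sigma\to0$, uniformly in $t$. Hence $\eta$ stays bounded away from zero as $t\to0$.
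\end{remark}

\section{Moving the eigenvalues within the port-Hamiltonian class}\label{sec:upper}

We now prove upper bounds for any number of ports, without assuming minimality or asymptotic stability. A normalized pH system is described, up to the skew-Hermitian part of $D$, by a point $\pp=(J,Q,G,P)$ of the closed convex cone
\[
\mathcal C=\{(J,Q,G,P):\ J=-J^\HH,\ Q=Q^\HH\ge0\}.
\]
We use the real Frobenius inner product on these parameters. In this section $\pp$ ranges over a bounded set, and $\lesssim$ denotes inequality up to a constant depending only on that bound, $n$ and $m$. We write $\varrho\ge0$ for any number such that $\sigma_{\min}(\imath\omega I-A)\ge\varrho$ for all real $\omega$.

The main step shows that no nontrivial linear combination of the eigenvalues is nearly stationary on $\mathcal C$. A continuation argument then moves the eigenvalues along a prescribed path.

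\subsection{Auxiliary estimates}

The first lemma adds a residual to the unitary factorization in Rantzer's proof of the Kalman--Yakubovich--Popov lemma \cite{Ran96}. The function $\Theta$ is the transfer function of a unitary colligation, as in the theory of characteristic functions \cite{SF70}.

\begin{lemma}\label{lem:dil}
Let $Z\ge0$ satisfy $KZ+ZK^\HH=\xi_+\xi_+^\HH-\xi_-\xi_-^\HH$, where $\xi_+$ and $\xi_-$ have the same size. Suppose that the range of $Z$ contains no eigenvector of $K$ for an imaginary eigenvalue. Then
\[
Z=\frac1{2\pi}\int_{\mathbb R}z(\omega)z(\omega)^\HH d\omega,\qquad
(\imath\omega I-K)z(\omega)=\xi_--\xi_+\Theta(\omega),
\]
where the columns of $z(\omega)$ lie in the range of $Z$, and $\Theta$ is rational of degree at most $n$ and unitary for real $\omega$.
\end{lemma}

\begin{proof}
Write $Z=2Z_1Z_1^\HH$ with $Z_1$ of full column rank. The matrices $[(I+K)Z_1,\ \xi_-]$ and $[(I-K)Z_1,\ \xi_+]$ have the same product with their own adjoints. Hence
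\[
[(I+K)Z_1,\ \xi_-]=[(I-K)Z_1,\ \xi_+]\begin{bmatrix}\Omega_{11}&\Omega_{12}\\\Omega_{21}&\Omega_{22}\end{bmatrix}
\]
for a unitary matrix $\Omega$. Suppose $\Omega_{11}x=\zeta x$ with $|\zeta|=1$ and $x\ne0$. Then $\Omega_{21}x=0$, so $(I+K)Z_1x=\zeta(I-K)Z_1x$. For $\zeta=-1$ this gives $Z_1x=0$, and otherwise $Z_1x$ is an excluded eigenvector. Thus $\Omega_{11}$ has spectral radius less than one.

With $\zeta=(1+\imath\omega)/(1-\imath\omega)$ define
\[
X=(\zeta I-\Omega_{11})^{-1}\Omega_{12},\qquad \Theta=\Omega_{22}+\Omega_{21}X,\qquad z=\frac{2}{1-\imath\omega}Z_1X .
\]
We have $\Omega\left[\begin{smallmatrix}X\\I\end{smallmatrix}\right]=\left[\begin{smallmatrix}\zeta X\\\Theta\end{smallmatrix}\right]$, so $\Theta$ is unitary and
\[
\xi_--\xi_+\Theta=\bigl(\zeta(I-K)-(I+K)\bigr)Z_1X=(\imath\omega I-K)z .
\]
Since $\Omega_{12}\Omega_{12}^\HH=I-\Omega_{11}\Omega_{11}^\HH$, the mean of $XX^\HH$ over $|\zeta|=1$ is a telescoping series with sum $I$. Normalized arc length is $d\omega/(\pi(1+\omega^2))$, which gives the integral formula.
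\end{proof}

The second lemma is a form of the Hankel singular value bound of Boyd and Doyle \cite{BD87}.

\begin{lemma}\label{lem:hankel}
Let $\psi$ be a rational function of degree at most $k$ without poles in a closed disc $\mathbb D$ with center $s_0$. Then $|\psi(s)-\psi(s_0)|\le4k\max_{\mathbb D}|\Re\psi|$ for $s\in\mathbb D$.
\end{lemma}

\begin{proof}
We may assume that $\mathbb D$ is the unit disc, and write $\psi(s)=\sum_jh_js^j$. The Hankel matrix $[h_{i+j+1}]_{i,j\ge0}$ has rank at most $k$. It is a block of the operator of multiplication by $2\Re\psi$ on the circle, so its trace norm is at most $2k\max|\Re\psi|$. The trace norm bounds the sum of the moduli on the diagonal, and also that on the first superdiagonal. These two diagonals contain every $h_j$ with $j\ge1$.
\end{proof}

The third lemma concerns a left eigenvector of the matrix $\Lambda$ of Lemma~\ref{lem:ric}.

\begin{lemma}\label{lem:vec}
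Suppose that $H$ has no imaginary eigenvalues. Let $y^\HH\Lambda=\mu y^\HH$ with $\|y\|=1$ and $\mu=-\alpha+\imath\omega_0$. Put
\[
g=\|L^\HH y\|,\qquad x(\omega)=(\imath\omega I-\Lambda)^{-1}\Gamma y,\qquad v(\omega)=Yx(\omega).
\]
Then, for all real $\omega$,
\begin{gather}
(\imath\omega I+K^\HH)v=Y\Gamma y-Qx,\qquad(\imath\omega_0I+K^\HH)y=Y\Gamma y-\alpha y,\label{v1}\\
\|L^\HH v\|\le2g,\qquad x^\HH Qx\le g^2,\qquad\int_{\mathbb R}\|v\|^2d\omega\le2\pi ng^2,\label{v2}\\
\varrho\|v\|^2\lesssim g^2,\qquad\alpha+\varrho\lesssim g^2.\label{v3}
\end{gather}
\end{lemma}

\begin{proof}
The identities \eqref{v1} follow from $K^\HH Y+Y\Lambda+Q=0$ and $K=\Lambda+\Gamma Y$. Evaluating $\Lambda^\HH Y+Y\Lambda=-Y\Gamma Y-Q$ on $x$ gives a form of Kalman's return difference identity \cite{Kal64},
\[
\|L^\HH(y-v)\|^2+x^\HH Qx=g^2 .
\]
This proves the first two bounds in \eqref{v2}. The third follows from $\int\|Y(\imath\omega I-\Lambda)^{-1}L\|_F^2\,d\omega=2\pi\tr YNY$. The equation for $N$ gives $g^2=2\alpha\,y^\HH Ny\ge\alpha$.

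It remains to prove \eqref{v3} for $\varrho>0$. For a vector $h$ let $u=(\imath\omega I-A)^{-1}h$. Then $\|u\|\le\|h\|/\varrho$ and
\[
u^\HH Qu\le u^\HH Ru=\Re u^\HH h\le\|h\|^2/\varrho .
\]
Since $A-K=GP^\HH-R$, we have $(\imath\omega I-K)u=h+Lu_1$ with $\|u_1\|^2\le2u^\HH Ru$. By \eqref{ric},
\[
\|L^\HH Yu\|^2=u^\HH Qu-2\Re\,u^\HH Y(h+Lu_1),
\]
so $\|L^\HH Yu\|\lesssim\|h\|/\sqrt\varrho$. Insert these estimates into the identity
\[
\|h\|^2=-u^\HH(\imath\omega I+K^\HH)h-u_1^\HH L^\HH h .
\]
For $h=v(\omega)$, \eqref{v1} and \eqref{v2} give $\|v\|\lesssim g/\sqrt\varrho$. For $h=y$ and $\omega=\omega_0$ they give $1\lesssim g/\sqrt\varrho+\alpha/\varrho$. Since $\alpha\le g^2$, this implies $\varrho\lesssim g^2$.
\end{proof}

\subsection{The first order bound}

At a point where a smooth function is stationary for minimization over $\mathcal C$, its gradient has the form $(0,Z_*,0,0)$ with $Z_*\ge0$ and $Z_*Q=0$. We now measure how far the gradient of a combination of eigenvalues is from this form.

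\begin{lemma}\label{lem:main}
Suppose that the eigenvalues of $H$ are simple and not imaginary, and let $\mu_1,\dots,\mu_n$ be the stable ones. Let $w\in\mathbb C^n$ and $\gamma>0$. If the gradient of $\Re\sum_jw_j\mu_j$ at $\pp$ is within $\gamma$ of $(0,Z_*,0,0)$, where $Z_*\ge0$ and $Z_*Q=0$, then
\[
|w_j|\lesssim\frac{\gamma}{\sqrt{\varrho+|\Re\mu_j|}},\qquad j=1,\dots,n.
\]
The constant does not depend on the separation of the eigenvalues.
\end{lemma}

\begin{proof}
Let $\Pi_j$ and $\Pi_j'$ be the spectral projectors of $H$ for $\mu_j$ and $-\bar\mu_j$. The matrix
\[
F=\sum_j(\bar w_j\Pi_j'-w_j\Pi_j)=\begin{bmatrix}U&Z\\V&-U^\HH\end{bmatrix}
\]
is Hamiltonian, so $V$ and $Z$ are Hermitian. The differential of $\Re\sum_jw_j\mu_j$ is
\[
-\tfrac12\tr(F\,dH)=\tfrac12\tr\bigl((Z+V)dQ\bigr)
+\Re\tr\bigl((U^\HH P+VG)dG^\HH+(UG+VP)dP^\HH-U\,dJ\bigr).
\]
With $Z_0=2Z_*$ and $X_0=Z_0-Z-V$, the hypothesis therefore gives
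\begin{equation}\label{hyp}
\|U-U^\HH\|+\|U^\HH P+VG\|+\|UG+VP\|+\|X_0\|\lesssim\gamma .
\end{equation}
The blocks of $FH=HF$ read
\begin{align}
KU-UK&=\Gamma V-ZQ,\label{c1}\\
VK+K^\HH V&=-QU-U^\HH Q,\label{c2}\\
KZ+ZK^\HH&=-U\Gamma-\Gamma U^\HH.\label{c3}
\end{align}
Fix $j$, use the notation of Lemma~\ref{lem:vec} for $\mu=\mu_j$, and put $\beta=\alpha+\varrho$. The matrix $F$ is a polynomial in $H$, and its restriction $U+ZY$ to the stable subspace is the same polynomial in $\Lambda$. Thus $y^\HH(U+ZY)=-w_jy^\HH$, and
\begin{equation}\label{wj}
-w_jg^2=y^\HH(U-VY-X_0Y)\Gamma y+y^\HH Z_0Y\Gamma y .
\end{equation}
We bound the first term in Step 1 and the second in Steps 2 and 3.

\emph{Step 1.} Write $X\equiv X'$ if $X-X'=LX_1+X_2L^\HH$ with $\|X_1\|,\|X_2\|\lesssim\gamma$. Let $U_0$ be the Hermitian part of $U$. From \eqref{hyp} and $Z_0Q=0$ we get
\[
GP^\HH U\equiv-GG^\HH V,\quad UGP^\HH\equiv-VPP^\HH,\quad ZQ\equiv-VQ,\quad VGP^\HH\equiv-U_0PP^\HH .
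\]
Insert $K=J-GP^\HH$ in \eqref{c1} and \eqref{c2}, and take the Hermitian part of the first equation. This gives
\begin{equation}\label{comm}
[J,U_0]\equiv RV+VR,\qquad[J,V]\equiv RU_0+U_0R .
\end{equation}
The Hermitian matrices $X_\pm=U_0\pm V$ thus satisfy $[J,X_\pm]\equiv\pm(RX_\pm+X_\pm R)$. Multiply by $X_\pm$ and take the trace. The commutator contributes zero, so
\[
\|R^{1/2}X_\pm\|_F^2\lesssim\gamma\|L^\HH X_\pm\|_F .
\]
By \eqref{hyp}, $\|X_\pm(G\pm P)\|\lesssim\gamma$, and hence $\|L^\HH X_\pm\|_F\lesssim\|R^{1/2}X_\pm\|_F+\gamma$. These two inequalities imply $\|L^\HH X_\pm\|_F\lesssim\gamma$. With \eqref{comm} we conclude that
\begin{equation}\label{UV}
\|UL\|+\|VL\|\lesssim\gamma,\qquad[J,V]\equiv0 .
\end{equation}
Next, \eqref{ric} gives
\[
\|VYL\|_F^2=\tr VQV+\tr Y\bigl([J,V]V+V[J,V]-GP^\HH V^2-V^2PG^\HH\bigr).
\]
By \eqref{UV} and the cyclicity of the trace, the right side is $\lesssim\gamma^2+\gamma\|VYL\|_F$. Hence $\|VYL\|\lesssim\gamma$. Since $\Gamma y=L(L^\HH y)$, the first term of \eqref{wj} has modulus $\lesssim\gamma g$. By \eqref{v3} this is $\lesssim\gamma g^2/\sqrt\beta$.

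\emph{Step 2.} By \eqref{c3} and \eqref{UV}, $K(Z+V)+(Z+V)K^\HH\equiv0$. The expression $KX_0+X_0K^\HH$ is unchanged when $K$ is replaced by $K-\imath\omega_0I$. With $L_1=[\,L,\ K-\imath\omega_0I\,]$ we can therefore write
\[
KZ_0+Z_0K^\HH=L_1X^\HH+XL_1^\HH,\qquad\|X\|\lesssim\gamma .
\]
Put $\theta^2=\gamma/\sqrt\beta$ and $\xi_\pm=(\theta L_1\pm\theta^{-1}X)/\sqrt2$. The right side then equals $\xi_+\xi_+^\HH-\xi_-\xi_-^\HH$. The range of $Z_0$ lies in $\ker Q$, and an eigenvector $a\in\ker Q$ of $K$ gives an eigenvector $(a,0)$ of $H$ for the same eigenvalue. So Lemma~\ref{lem:dil} applies to $Z_0$. Let $z$ be the resulting function and $f=(\imath\omega I-K)z=\xi_--\xi_+\Theta$.

Since $Qz=0$, \eqref{v1} gives $z^\HH Y\Gamma y=-f^\HH v$. From $K=\Lambda+\Gamma Y$ we then obtain $(\imath\omega-\mu)y^\HH z=(y-v)^\HH f$. Consequently,
\begin{equation}\label{cauchy}
y^\HH Z_0Y\Gamma y=-\frac1{2\pi}\int_{\mathbb R}\frac{\phi(\omega)}{\imath\omega-\mu}\,d\omega,\qquad\phi=(y-v)^\HH ff^\HH v .
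\end{equation}
For every vector $h$ we have $\|f^\HH h\|\lesssim\theta(\|L_1^\HH h\|+\sqrt\beta\,\|h\|)$. Lemma~\ref{lem:vec} gives $\|L_1^\HH y\|+\sqrt\beta\lesssim g$ and $\|L_1^\HH v\|\lesssim g+|\omega-\omega_0|\,\|v\|$. Also $\|L_1\|+\sqrt\beta\lesssim1$. These estimates yield
\begin{equation}\label{phi}
|\phi|\lesssim\theta^2\bigl(g^2+(\beta+(\omega-\omega_0)^2)\|v\|^2\bigr)
\qquad\text{and}\qquad|\phi|\lesssim\theta^2\bigl(g\|v\|+\|v\|^2\bigr).
\end{equation}

\emph{Step 3.} Let $\phi_0$ be the real or the imaginary part of $\phi$ on $\mathbb R$. It is a rational function of degree at most $4n$ that has no real poles and vanishes at infinity. By the residue theorem,
\[
\psi(s)=\int_{\mathbb R}\frac{\phi_0(\omega)}{\imath\omega-s}\,d\omega,\qquad\Re s<0,
\]
is rational of degree at most $4n$. Let $\mathbb D$ be the closed disc of radius $1$ with center $\mu-1$. The second bound in \eqref{phi}, together with \eqref{v2} and the Cauchy--Schwarz inequality, gives $|\psi(\mu-1)|\lesssim\theta^2g^2$.

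Let $s=-\alpha_1+\imath\omega_1\in\mathbb D$. Then $\alpha\le\alpha_1\le\alpha+2$ and $(\omega_1-\omega_0)^2\le2\alpha_1$. We have $\Re\psi(s)=\int k\phi_0\,d\omega$, where $k(\omega)=\alpha_1/(\alpha_1^2+(\omega-\omega_1)^2)$ satisfies
\[
\int_{\mathbb R}k\,d\omega=\pi,\qquad\alpha k\le1,\qquad(\omega-\omega_0)^2k\le2\alpha_1+4 .
\]
The first bound in \eqref{phi}, with \eqref{v2} and \eqref{v3}, now gives
\[
|\Re\psi(s)|\lesssim\theta^2\Bigl(g^2+\varrho\sup_\omega\|v\|^2+\int_{\mathbb R}\|v\|^2d\omega\Bigr)\lesssim\theta^2g^2 .
\]
By Lemma~\ref{lem:hankel}, $|\psi(\mu)|\lesssim\theta^2g^2$. By \eqref{cauchy}, the second term of \eqref{wj} therefore has modulus $\lesssim\gamma g^2/\sqrt\beta$. Dividing \eqref{wj} by $g^2\ge\alpha>0$ completes the proof.
\end{proof}

\subsection{Bounds for finite perturbations}

Integrating the first order bound gives our main upper bound.

\begin{theorem}\label{thm:upper}
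For all $n$, $m$ and $\kappa$ there are constants $c_1,c_2>0$ with the following property. Let $\Sigma$ be a pH system with $E,S>0$ and
\begin{equation}\label{class}
\|\Sigma\|_F,\ \|E^{-1}\|,\ \|S^{-1}\|\le\kappa .
\end{equation}
List its eigenvalues as $\mu_j,-\bar\mu_j$ with $\Re\mu_j\le0$. Let $\mu_1',\dots,\mu_n'$ satisfy $\Re\mu_j'\le0$ and $|\mu_j'-\mu_j|\le d\le1$. Then there is a complex pH system $\Sigma'$, with the same $E$ and $D$, whose eigenvalues are $\mu_j',-\bar\mu_j'$ and for which
\begin{equation}\label{up1}
\|\Sigma'-\Sigma\|_F\le c_1\sqrt d .
\end{equation}
If $0<d\le c_2\rho^{3/2}$, then $\Sigma'$ can be chosen with
\begin{equation}\label{up2}
\|\Sigma'-\Sigma\|_F\le c_1d/\sqrt\rho .
\end{equation}
\end{theorem}

\begin{proof}
Normalize $\Sigma$ and let $\pp_0\in\mathcal C$ be its parameter. For fixed $E$ and $D$, the map from $\pp$ back to the system is Lipschitz on bounded sets, so it suffices to bound the change in $\pp$. The normalized matrix $A$ satisfies $\sigma_{\min}(\imath\omega I-A)\ge\rho/\kappa$.

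For \eqref{up1} set $\varrho=0$ and $r_0=1$. For \eqref{up2} set $\varrho=\rho/(2\kappa)$, and let $r_0\le1$ be a sufficiently small constant multiple of $\rho$. In both cases $\varrho$ is a valid lower bound at every point of $\mathcal C$ within $2r_0$ of $\pp_0$.

We first reduce to a generic situation. The points with $Q>0$ and simple eigenvalues are dense in $\mathcal C$. Indeed, the discriminant of $\det(sI-H)$ is a polynomial in the real coordinates of $\pp$, and it is nonzero at $(0,\diag(1,\dots,n),0,0)$. By compactness, the conclusion passes to limits of $\pp_0$ and of the target. After increasing $d$ slightly, we may thus assume that $\Re\mu_j<0$ and $\Re\mu_j'<0$, that the $\mu_j$ are distinct, and that no $\mu_j'-\mu_k'$ with $j\neq k$ is a real multiple of $\mu_j-\mu_k$. The points
\[
\mu_j(t)=(1-t)\mu_j+t\mu_j'-d\min(t,1-t),\qquad0\le t\le1,
\]
are then distinct and stable for each $t$, and they move with speed at most $2d$. Put
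\[
\beta(t)=\varrho+\min_j|\Re\mu_j(t)|,\qquad\ell(t)=c_3d\int_0^t\beta(t')^{-1/2}dt',
\]
where $c_3$ is fixed below. Since $\beta(t)\ge\varrho+d\min(t,1-t)$, we have
\[
\ell(1)\le c_3\min\bigl(\sqrt{8d},\ d/\sqrt\varrho\bigr).
\]
Assume for the moment that $\ell(1)\le r_0$.

Consider the set of $t\in[0,1]$ for which some $\pp\in\mathcal C$ has stable eigenvalues $\mu(t)$ and $\|\pp-\pp_0\|_F\le\ell(t)$. It is closed and contains $0$. Let $t$ be its maximum, with corresponding point $\pp$, and suppose that $t<1$. On a small closed ball around $\pp$, the stable eigenvalues form a smooth vector function $\lambda$ with $\lambda(\pp)=\mu(t)$. At the points of $\mathcal C$ in this ball, the conclusion of Lemma~\ref{lem:main} reads $\|w\|\le c_0\gamma/\sqrt{\beta(t)}$, with $c_0$ depending only on $n$, $m$ and $\kappa$.

Take $\gamma=\sqrt{\beta(t)}/(2c_0)$. Following the usual penalty argument for metric regularity \cite{Iof00}, minimize
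\[
\|\lambda(\pp')-\mu(t+h)\|+\gamma\|\pp'-\pp\|_F
\]
over the points $\pp'\in\mathcal C$ in the ball, where $h>0$ is small. Comparison with $\pp'=\pp$ shows that a minimizer satisfies
\[
\|\pp'-\pp\|_F\le4c_0\sqrt n\,d\,h/\sqrt{\beta(t)} .
\]
It is therefore in the interior of the ball. If $\lambda(\pp')\ne\mu(t+h)$, the first term is smooth at $\pp'$, with the gradient of $\Re\sum_jw_j\lambda_j$ for a unit vector $w$. The first order optimality condition is then the hypothesis of Lemma~\ref{lem:main}, which gives the contradiction $\|w\|\le\frac12$. Hence $\lambda(\pp')=\mu(t+h)$. With $c_3=8c_0\sqrt n$ and $h$ small, we have $\|\pp'-\pp\|_F\le\ell(t+h)-\ell(t)$. This contradicts the maximality of $t$, so $t=1$.

For \eqref{up2}, the condition $\ell(1)\le r_0$ follows from $d\le c_2\rho^{3/2}$ with $c_2$ small. For \eqref{up1} it holds unless $d$ exceeds a fixed positive constant. In that case the point with $G=P=0$ and $J-Q=\diag(\mu_1',\dots,\mu_n')$ has the required eigenvalues and lies at bounded distance.
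\end{proof}

\begin{corollary}\label{cor}
For all $n$, $m$ and $\kappa$ there are $c_1,c_2>0$ such that, for every pH system satisfying \eqref{class} and every admissible perturbation of size $0<\epsilon\le c_2$,
\[
\eta\le c_1\epsilon^{1/(4n)},\qquad\text{and}\qquad
\eta\le c_1\frac{\epsilon^{1/(2n)}}{\sqrt\rho}\quad\text{if }\epsilon\le c_2\rho^{3n}.
\]
\end{corollary}

\begin{proof}
For small $\epsilon$, the elimination in Section~\ref{sec:normal} turns the perturbed pencil into a matrix $\hat H$ with $\|\hat H-H\|\lesssim\epsilon$. The eigenvalues of two matrices $H,\hat H$ of order $2n$ can be matched within the distance
\[
d=4(\|H\|+\|\hat H\|)^{1-1/(2n)}\|\hat H-H\|^{1/(2n)},
\]
see \cite[Theorem VIII.1.5]{Bha97}. Reflecting all eigenvalues into the closed left half plane does not increase distances. It turns the matching into a $2$-regular bipartite multigraph between the $\mu_j$ and the stable eigenvalues of $\hat H$. Such a graph has a perfect matching. Now apply Theorem~\ref{thm:upper}.
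\end{proof}

\begin{remark}\label{rem:sharp}
The systems of Theorem~\ref{thm:butter} satisfy \eqref{class} with $\kappa=3n$. For $r=\frac12$ and $\hat r=\frac14$, \eqref{lower1} reads $\eta>\sqrt d/6$. For $r=\frac12$ and any $d<t/2$ it gives $\eta>d/(5n\sqrt\rho)$, where $\rho\le t$ can be arbitrarily small. Hence \eqref{up1} and \eqref{up2} are optimal up to constants, for every $n$. The case $t=1$ shows that the exponent $1/(2n)$ in Corollary~\ref{cor} is optimal. By Theorem~\ref{thm:slow}, this exponent fails for $n\ge5$ if $\rho$ is not bounded below.
\end{remark}

\section{Numerical values of the lower bound}\label{sec:num}

Table~\ref{tab} evaluates Theorem~\ref{thm:butter} for $t=1$, $r=10^{-8/n}$ and $\hat r=r/4$. In each row the entry $D=1$ changes by less than $10^{-16}$, and nothing else is perturbed. The entries are values of the proved bounds and do not come from experiments. The fourth column is the order of the error suggested by a growth factor $1/\rho$.

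\begin{table}[!ht]
\centering
\caption{Bounds for perturbations of size $\epsilon<2\cdot10^{-16}$}\label{tab}
\smallskip
\begin{tabular}{c|cccc}
$n$&$\|\Sigma\|_F\le$&$\rho>$&$\epsilon/\rho<$&$\eta>$\\\hline
2&6&$1.2\cdot10^{-1}$&$1.6\cdot10^{-15}$&$2.5\cdot10^{-5}$\\
4&12&$3.1\cdot10^{-2}$&$6.4\cdot10^{-15}$&$2.5\cdot10^{-3}$\\
8&24&$7.8\cdot10^{-3}$&$2.6\cdot10^{-14}$&$2.5\cdot10^{-2}$\\
16&48&$1.9\cdot10^{-3}$&$1.1\cdot10^{-13}$&$7.9\cdot10^{-2}$
\end{tabular}
\end{table}

Large growth does not require eigenvalues very close to the axis. For $t=1$ and $r=\frac12$ they are simple and have $|\Re\mu_j|\ge1/(2n)$. Letting $\hat r\to r$ in \eqref{lower1} nevertheless gives $\liminf\eta/\epsilon\ge(4^n-1)/(24n)$ for this fixed system, whose dissipation matrix has rank one.

\section{Concluding remarks}\label{sec:concl}

Restoring the block structure of the even pencil costs a multiple of the perturbation \cite{MV21}. Restoring $\W\ge0$ as well can cost as much as the error in the eigenvalues, and as much as its square root when the stability radius is small. In the class \eqref{class}, the cost is never of larger order than that square root.

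The loss can be avoided by acting before the computation. Replacing $A$ by $A-\tau I$ and $D$ by $D+\tau I$ gives $\W\ge\tau I$. If $\tau$ exceeds the backward error that the procedure of \cite{MV21} produces for the shifted system, then the restored system is still pH.

Three points remain open. For $n\ge3$, the best exponent that is uniform in $\rho$ lies between $1/(4n)$ and $1/(4n-8)$, and we have not determined it exactly. We have not estimated how the constants in Theorem~\ref{thm:upper} grow with the dimensions. Finally, that theorem prescribes only algebraic multiplicities, and we have not shown that $\Sigma'$ can be chosen real for real data.

\begin{thebibliography}{99}

\bibitem{BS22} M.~K. Baghel and P.~Sharma. Doubly structured mapping problems of the form $\Delta x=y$ and $\Delta^*z=w$. arXiv:2208.12429, 2022.

\bibitem{BPV26} P.~Benner, A.~Prajapati, and P.~Van Dooren. Robust forms for passive descriptor systems. arXiv:2609.39465, 2026.

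\bibitem{Bha97} R.~Bhatia. \emph{Matrix Analysis}. Springer, New York, 1997.

\bibitem{BD87} S.~Boyd and J.~Doyle. Comparison of peak and RMS gains for discrete-time systems. \emph{Systems Control Lett.}, 9:1--6, 1987.

\bibitem{ESS18} L.~Ephremidze, E.~Shargorodsky, and I.~Spitkovsky. Quantitative results on continuity of the spectral factorization mapping. arXiv:1804.00039, 2018.

\bibitem{Iof00} A.~D. Ioffe. Metric regularity and subdifferential calculus. \emph{Russian Math. Surveys}, 55:501--558, 2000.

\bibitem{Kal64} R.~E. Kalman. When is a linear control system optimal? \emph{J. Basic Engineering}, 86:51--60, 1964.

\bibitem{MMS18} C.~Mehl, V.~Mehrmann, and P.~Sharma. Structured eigenvalue/eigenvector backward errors of matrix pencils arising in optimal control. arXiv:1712.08192, 2017.

\bibitem{MV20} V.~Mehrmann and P.~Van Dooren. Optimal robustness of port-Hamiltonian systems. \emph{SIAM J. Matrix Anal. Appl.}, 41:134--151, 2020.

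\bibitem{MV21} V.~Mehrmann and P.~Van Dooren. Structured backward errors for eigenvalues of linear port-Hamiltonian descriptor systems. \emph{SIAM J. Matrix Anal. Appl.}, 42:1--16, 2021. Our references are to the version arXiv:2005.04744 of May 2020.

\bibitem{MX23} V.~Mehrmann and H.~Xu. Eigenstructure perturbations for a class of Hamiltonian matrices and solutions of related Riccati inequalities. arXiv:2311.14202, 2023.

\bibitem{Ran96} A.~Rantzer. On the Kalman--Yakubovich--Popov lemma. \emph{Systems Control Lett.}, 28:7--10, 1996.

\bibitem{SF70} B.~Sz.-Nagy and C.~Foia\c{s}. \emph{Harmonic Analysis of Operators on Hilbert Space}. North-Holland, Amsterdam, 1970.

\bibitem{Wil71} J.~C. Willems. Least squares stationary optimal control and the algebraic Riccati equation. \emph{IEEE Trans. Automat. Control}, 16:621--634, 1971.

\end{thebibliography}
\end{document}
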